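# Mode aliasing and sharp limits of covering guarantees for data-driven stabilization of switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a static state feedback can be designed for an unknown switched linear system from noiseless one-step data without mode labels. Following Wang, Berger and Jungers, we assume that the states sampled under each of at most $M$ modes cover the unit sphere up to an angle $\theta$. We compare arbitrary design methods with the best model-based quadratic Lyapunov function of condition number at most $\kappa$. When the known input matrix has rank less than the state dimension $n$, the optimal worst-case loss in the certified rate has a threshold. There is no loss if $2M\theta<\pi$, a loss is unavoidable if $2M\theta>\pi$, and the loss factor is exactly $\sqrt{1+\kappa\tan^2\theta}$ if $2(M-1)\theta>\pi$. For one input, $n\ge3$ and $2M\theta>\pi$, we construct two deadbeat stabilizable plants with identical covering data and no common stabilizing gain. For sum of squares (SOS) Lyapunov functions, we improve the known loss from first to second order in $\theta$. When $2(M-1)\theta>\pi$, we also find its optimal leading coefficient as $\theta\to0$, in every degree. The lower bounds concern worst-case covering data, not uniformly random data.

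## I. Introduction

A switched linear system evolves according to one of several matrices, called modes, and the active mode may change at every step. Its worst-case growth rate is the joint spectral radius (JSR) [2]. When the modes are unknown, a Lyapunov function can be fitted to observed transitions, and the rate measured on the data must then be inflated to account for the states that were not observed. This paper asks how much inflation is necessary.

Probabilistic bounds of this kind were obtained for quadratic Lyapunov functions in [3], [4], for SOS Lyapunov functions in [5], and for polyhedral invariant sets in [6]. Later work treats invariant subspaces [7] and adaptive sampling [8]. Recently, [9] gave guarantees for an indirect method, which first identifies a model, and compared it numerically with the direct one.

For feedback design, Wang, Berger and Jungers [1] isolated a deterministic hypothesis: the states sampled under each mode cover the sphere up to an angle $\theta$. Suppose that the Lyapunov matrix has condition number $\kappa$. For small $\theta$, their Theorem 1 gives the inflation factor $1/(1-\kappa(1-\cos\theta))$ in the quadratic case. Their SOS factor, in Theorem 2, exceeds one by a term of first order in $\theta$, as does that of [5]. All of these results are upper bounds for particular methods. We know of no lower bound under the covering hypothesis that applies to every method.

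We prove such lower bounds, together with improved upper bounds. The obstruction is a form of aliasing. A matrix that is not a mode may agree with each true mode on a hyperplane, and these hyperplanes may together cover the sphere up to the angle $\theta$. The data then cannot exclude it. For an input matrix of rank less than $n$, our results are the following.

1. If $2M\theta<\pi$, the modes can be recovered and no inflation is needed. If $2(M-1)\theta>\pi$, the optimal factor over all methods is $\sqrt{1+\kappa\tan^2\theta}$. For $\kappa\le2$, this holds as soon as $2M\theta>\pi$. One algorithm is optimal in both regimes (Theorems 1 and 2). The number of modes needed for the worst case is about $\pi/(2\theta)$ in every dimension, although a covering has at least of the order of $\theta^{-(n-1)}$ points.
2. The controller itself is affected, even if no certificate is requested. With one input and $n\ge3$, covering data may be insufficient to stabilize a deadbeat stabilizable plant as soon as $2M\theta>\pi$ (Theorem 3).
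3. For SOS functions of degree $2d$ and $2(M-1)\theta>\pi$, the optimal factor is $1+\frac12\Lambda\theta^2+O(\theta^3)$ as $\theta\to0$. The coefficient $\Lambda$ is explicit and lies in $[\kappa,\kappa+\frac12)$ for every $d$ (Theorems 4 and 5).

Several ideas come from earlier work. Judging data by the systems that could have produced them is the informativity viewpoint of [10]. Hennig [11] related the identifiability of clusterwise regression to the number of hyperplanes needed to contain the regressors. Our recovery statement combines that principle with the zone theorem of Jiang and Polyanskii [12]. Two of our constructions start from the alternate vertices of a regular polygon, a classical example in the reconstruction of point sets from projections [14], [15]. The convex hull step in the SOS bound adapts arguments of [1], [6].

Section II states the problem. Section III gives the algorithm and its guarantees, and Section IV proves the quadratic lower bounds. SOS Lyapunov functions are treated in Section V, and Section VI contains examples.

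**Notation.** The unit sphere and unit ball of $\mathbb R^n$ are $\mathbb S$ and $\mathbb B$, and $e_1,\dots,e_n$ is the standard basis. For $P\succ0$, we write $\|x\|_P=\sqrt{x^\top Px}$ and $\kappa(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$. A set $Z\subseteq\mathbb S$ is a *$\theta$-net* if for every $x\in\mathbb S$ there is $z\in Z$ with $|x^\top z|\ge\cos\theta$. Throughout, $n\ge2$, $\kappa\ge1$ and $0<\theta<\pi/2$.

## II. Preliminaries and problem statement

A *plant* is a nonempty set $\mathcal A$ of at most $M$ real $n\times n$ matrices. It defines the system
$$x(t+1)=A(t)x(t)+Bu(t),\qquad A(t)\in\mathcal A,$$
where $B\in\mathbb R^{n\times m}$ and the bound $M$ are known. The switching is arbitrary and unobserved. The feedback $u=Kx$ gives the closed-loop set $\mathcal A_K=\{A+BK:A\in\mathcal A\}$. It is stabilizing if and only if the JSR $\rho(\mathcal A_K)$ is less than one. The JSR is at least the spectral radius of each member of the set [2].

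Let $x^{[d]}$ be the vector of monomials of degree $d$, each scaled by the square root of its multinomial coefficient. Then $(x^{[d]})^\top y^{[d]}=(x^\top y)^d$, so an orthogonal change of $x$ induces an orthogonal change of $x^{[d]}$ [16]. For $P\succ0$, set
$$W_P(x)=\|x^{[d]}\|_P^{1/d}.$$
For $d=1$, this is the norm $\|x\|_P$. Our model-based benchmark is
$$\gamma_{\kappa,d}(\mathcal A)=\min_{K,\ \kappa(P)\le\kappa}\ \max_{A\in\mathcal A,\ x\in\mathbb S}\frac{W_P((A+BK)x)}{W_P(x)}.\tag{1}$$
For every $(P,K)$, the inner maximum is an upper bound on $\rho(\mathcal A_K)$ [16].

**Definition 1.** A finite list $\mathcal D=((x_i,y_i))_{i=1}^N$ with $x_i\in\mathbb S$ is *$\theta$-covering for* $\mathcal A$ if each pair can be labelled by a mode $A\in\mathcal A$ with $y_i=Ax_i$, in such a way that the states labelled by each mode form a $\theta$-net.

This is the hypothesis of [1, Theorems 1 and 2], expressed through the angle. The labels are not part of the data. As in [1], a triple $(\gamma,P,K)$ is *feasible for the sampled problem* if
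$$W_P(y_i+BKx_i)\le\gamma W_P(x_i),\qquad i=1,\dots,N.\tag{2}$$
The minimum in (1) is attained. So is the minimum of $\gamma$ subject to (2) and $\kappa(P)\le\kappa$, for covering data. Indeed, we may assume $I\preceq P\preceq\kappa I$, and a bound on $\gamma$ then bounds $BK$, because a $\theta$-net spans $\mathbb R^n$.

**Definition 2.** Fix $n,B,M,\theta,\kappa$ and $d$. A *design rule* is any map $\mathcal D\mapsto(K,\hat\gamma)$. The *certification factor* $\mathsf C_d$ is the infimum of all $c$ for which some rule satisfies
$$\rho(\mathcal A_K)\le\hat\gamma\le c\,\gamma_{\kappa,d}(\mathcal A)\tag{3}$$
for every plant $\mathcal A$ and every list that is $\theta$-covering for $\mathcal A$. The *design factor* $\mathsf R$ is defined in the same way, with (3) replaced by $\rho(\mathcal A_K)\le c\,\gamma_{\kappa,1}(\mathcal A)$.

Rules may use identification and unlimited computation. Clearly $\mathsf R\le\mathsf C_1$. If $\operatorname{rank}B<n$, the plant $\{I\}$ shows that $\mathsf R\ge1$ and $\mathsf C_d\ge1$.

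Suppose that a bound $\rho(\mathcal A_K)\le c\gamma$ is valid for all feasible triples with $\kappa(P)\le\kappa$. Minimizing $\gamma$ over these triples gives a rule that satisfies (3), since a solution of (1) is feasible. Thus a lower bound on $\mathsf C_d$ limits every such improvement of [1, Theorems 1 and 2].

We will use the equal-width case of the zone theorem.

**Proposition 1** ([12]; see also [13]). For any $h_1,\dots,h_M\in\mathbb S$, there is $x\in\mathbb S$ such that $|h_j^\top x|\ge\sin\frac{\pi}{2M}$ for all $j$.

## III. Quadratic stabilization from covering data

This section gives a design rule based on linear matrix inequalities (LMIs) and bounds its loss.

### A. An algorithm based on supported matrices

Call a matrix $G$ *supported* by $\mathcal D$ if $\{x_i:Gx_i=y_i\}$ is a $\theta$-net. Let $\hat{\mathcal A}$ be the set of supported matrices. If $\mathcal D$ is $\theta$-covering for $\mathcal A$, then $\mathcal A\subseteq\hat{\mathcal A}$. Since a net spans $\mathbb R^n$, every supported matrix is determined by $n$ data pairs.

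**Algorithm 1.** *Input:* $\mathcal D,B,\theta,\kappa$. *Output:* $K,\hat\gamma$.

1. For each choice of $n$ pairs with linearly independent states, compute the matrix that interpolates them. Keep the supported matrices, which form $\hat{\mathcal A}$.
2. Minimize $\gamma\ge0$ over $(\gamma,S,Y)$ subject to $I\preceq S\preceq\kappa I$ and
$$\begin{pmatrix}\gamma^2S&(GS+BY)^\top\\GS+BY&S\end{pmatrix}\succeq0,\qquad G\in\hat{\mathcal A}.$$
3. Return $K=YS^{-1}$ and the optimal value $\hat\gamma$.

By a Schur complement with $S=P^{-1}$, we have $\hat\gamma=\gamma_{\kappa,1}(\hat{\mathcal A})$. Step 2 consists of LMIs for each fixed $\gamma$, so it can be solved globally by bisection. A finite set $Z$ is a $\theta$-net exactly when $(\cos\theta)\mathbb B\subseteq\operatorname{conv}(\pm Z)$, which can be tested on the facets. For fixed $n$, Step 1 therefore takes polynomially many arithmetic operations in $N$.

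### B. Stability guarantees

We first extend a quadratic inequality from a net to the whole space. A factor of a similar form appears, under a different hypothesis, in [7, Theorem 2].

**Lemma 1.** Let $P\succ0$, and suppose that $\|Fz\|_P\le\gamma\|z\|_P$ for all $z$ in a $\theta$-net. Then
$$F^\top PF\preceq\gamma^2\big(1+\kappa(P)\tan^2\theta\big)P.$$

*Proof.* Let $g=\max_{x\in\mathbb S}\|Fx\|_P/\|x\|_P$. We may assume $g>\gamma$. Put $Q=F^\top PF-\gamma^2P$. Evaluating $Q$ at a maximizer gives
$$\lambda_{\max}(Q)\ge(g^2-\gamma^2)\lambda_{\min}(P).$$
Also, $Q\succeq-\gamma^2\lambda_{\max}(P)I$. Take a net point $z$ within angle $\theta$ of a leading eigenvector of $Q$, and split $z$ along that eigenvector and its orthogonal complement. We obtain
$$0\ge z^\top Qz\ge(g^2-\gamma^2)\lambda_{\min}(P)\cos^2\theta-\gamma^2\lambda_{\max}(P)\sin^2\theta.$$
Rearranging proves the claim. ∎

**Theorem 1.** Let $d=1$, and let $\mathcal D$ be $\theta$-covering for $\mathcal A$.

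(i) Every triple satisfying (2) obeys $\rho(\mathcal A_K)\le\gamma\sqrt{1+\kappa(P)\tan^2\theta}$.

(ii) The output of Algorithm 1 obeys
$$\rho(\mathcal A_K)\le\hat\gamma\le\sqrt{1+\kappa\tan^2\theta}\ \gamma_{\kappa,1}(\mathcal A).$$

(iii) If $2M\theta<\pi$, then $\hat{\mathcal A}=\mathcal A$, and hence $\hat\gamma=\gamma_{\kappa,1}(\mathcal A)$.

*Proof.* If $(\gamma,P,K)$ satisfies (2), Lemma 1 applies to $F=G+BK$ for every $G\in\hat{\mathcal A}$. Since $\mathcal A\subseteq\hat{\mathcal A}$, this gives (i). Taking the triple to be a solution of (1) gives the second inequality of (ii). The first follows from $\mathcal A\subseteq\hat{\mathcal A}$.

For (iii), suppose that $G\in\hat{\mathcal A}\setminus\mathcal A$. For each $A\in\mathcal A$, choose a unit vector $h_A$ orthogonal to $\ker(G-A)$. Proposition 1 provides $x\in\mathbb S$ with $|h_A^\top x|\ge\sin\frac\pi{2M}$ for all $A$. Since $G$ is supported, some pair satisfies $Gx_i=y_i$ and $|x^\top x_i|\ge\cos\theta$. This pair also satisfies $y_i=Ax_i$ for some $A\in\mathcal A$, so $h_A^\top x_i=0$. It follows that $|h_A^\top x|\le\sin\theta<\sin\frac\pi{2M}$, a contradiction. ∎

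**Remark 1.** The function $\kappa\mapsto(1+\kappa\tan^2\theta)^{-1/2}$ is strictly convex and agrees with $1-\kappa(1-\cos\theta)$ at $\kappa=0$ and $\kappa=1$. It is therefore strictly larger for $\kappa>1$. Thus (i) improves the factor of [1] quoted in Section I, although the two agree to second order in $\theta$.

## IV. Lower bounds for arbitrary design rules

We now construct different plants with a common data list. Orthogonal changes of coordinates preserve all the definitions of Section II, and we use them freely.

### A. Aliased modes

Call $G$ an *alias* of $\mathcal A$ if the set
$$\{x\in\mathbb S:Gx=Ax\text{ for some }A\in\mathcal A\}$$
is a $\theta'$-net for some $\theta'<\theta$. Every mode of $\mathcal A$ is trivially an alias of $\mathcal A$. Define
$$v(\psi)=\cos\psi\,e_1+\sin\psi\,e_2,\qquad H_\psi=\operatorname{span}\{v(\psi),e_3,\dots,e_n\}.$$

**Lemma 2.** (i) Let $\Phi$ be a finite set of angles such that every angle lies within $\vartheta$ of $\Phi$ modulo $\pi$. Then $\mathbb S\cap\bigcup_{\psi\in\Phi}H_\psi$ is a $\vartheta$-net.

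(ii) If every mode of $\mathcal A$ is an alias of $\mathcal A'$, and conversely, then some finite list is $\theta$-covering for both plants.

*Proof.* (i) Any unit vector is carried into one of these hyperplanes by a rotation of the $(e_1,e_2)$ plane through at most $\vartheta$. Such a rotation moves the vector by an angle of at most $\vartheta$.

(ii) A $\theta'$-net contains a finite $\theta$-net, because it has a finite subset that is $(\theta-\theta')$-dense in it. For each $A\in\mathcal A$, list the pairs $(z,Az)$ over a finite $\theta$-net at each point of which $A$ agrees with some mode of $\mathcal A'$. Append the lists obtained by exchanging the two plants. Every pair can be labelled by a mode of either plant. The first part supplies the nets required for $\mathcal A$, and the second supplies those required for $\mathcal A'$. ∎

Let $q=\lfloor\pi/(2\theta)\rfloor+1\ge2$. Then $M\ge q$ is equivalent to $2M\theta>\pi$. Fix $\vartheta\in[\frac\pi{2q},\theta)$, and let $\Psi$ consist of $q$ equally spaced angles from $\vartheta$ to $\pi-\vartheta$, endpoints included. Modulo $\pi$, its gaps are $2\vartheta$ and $(\pi-2\vartheta)/(q-1)\le2\vartheta$. Hence Lemma 2(i) applies to $\Psi$ and to all its translates.

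**Lemma 3.** Let $\alpha,\beta>0$ and $C=\alpha+\beta\tan\vartheta$.

(i) There are vectors $a_\psi=t_\psi(\alpha e_1\pm\beta e_2)$, with $\psi\in\Psi$ and $t_\psi\in[0,1]$, such that $Ce_1e_1^\top$ is an alias of $\{e_1a_\psi^\top:\psi\in\Psi\}$.

(ii) Suppose that $M\ge q+1$ and $e_1^\top B=0$. If some $P$ with $\kappa(P)\le\kappa$ satisfies
$$W_P(x)\ge W_P(e_1)\big(\alpha|e_1^\top x|+\beta|e_2^\top x|\big)\qquad\text{for all }x,\tag{4}$$
then $\mathsf C_d\ge C$.

*Proof.* (i) Choose the sign in $a_\psi$ to be that of $\cos\psi$, arbitrarily if $\cos\psi=0$, and put
$$t_\psi=\frac{C|\cos\psi|}{\alpha|\cos\psi|+\beta\sin\psi}.$$
On $[\vartheta,\pi-\vartheta]$ we have $\sin\psi\ge\tan\vartheta\,|\cos\psi|$, so $t_\psi\le1$. Moreover, $a_\psi^\top v(\psi)=C\cos\psi$. Hence $e_1a_\psi^\top$ and $Ce_1e_1^\top$ agree on $H_\psi$, and Lemma 2(i) applies.

(ii) Let $\mathcal A=\{e_1a_\psi^\top:\psi\in\Psi\}$ and $\mathcal A'=\mathcal A\cup\{Ce_1e_1^\top\}$. These plants share a $\theta$-covering list by Lemma 2(ii). By (4),
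$$W_P(e_1a_\psi^\top x)=|a_\psi^\top x|\,W_P(e_1)\le W_P(x).$$
The zero gain thus gives $\gamma_{\kappa,d}(\mathcal A)\le1$. On the other hand, $e_1^\top(Ce_1e_1^\top+BK)=Ce_1^\top$ for every $K$, so $\rho(\mathcal A'_K)\ge C$. On the common list, a rule satisfying (3) must have $C\le\hat\gamma\le c$. ∎

### B. The optimal certificate

**Theorem 2.** Suppose that $\operatorname{rank}B<n$.

(i) If $2M\theta<\pi$, then $\mathsf C_1=1$.

(ii) If $2(M-1)\theta>\pi$, then $\mathsf C_1=\sqrt{1+\kappa\tan^2\theta}$.

(iii) If $2M\theta>\pi$, then
$$\sqrt{1+\min\{\kappa,2\}\tan^2\theta}\le\mathsf C_1\le\sqrt{1+\kappa\tan^2\theta}.$$

*Proof.* Theorem 1 gives (i) and the upper bounds. For the lower bounds, choose coordinates in which $e_1^\top B=0$, and set
$$P=\operatorname{diag}(1,\kappa,\dots,\kappa),\quad C=\sqrt{1+\kappa\tan^2\vartheta},\quad\alpha=\frac1C,\quad\beta=\frac{\kappa\tan\vartheta}C.\tag{5}$$
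Then $\alpha+\beta\tan\vartheta=C$ and $\alpha^2+\beta^2/\kappa=1$. The Cauchy–Schwarz inequality gives (4) with $d=1$. Lemma 3(ii) and the limit $\vartheta\uparrow\theta$ prove (ii).

For (iii), it suffices to treat $\kappa\le2$, because $\gamma_{\kappa,1}$ is nonincreasing in $\kappa$. Keep (5), put $\Delta=\kappa/(C^2\cos^2\vartheta)$, and consider the circle
$$a(\psi)=\Big(1-\frac\Delta2\Big)e_1+\frac\Delta2\,v(2\psi).$$
Define two plants with $q\le M$ modes each:
$$\mathcal A=\{e_1a(\psi)^\top:\psi\in\Psi\},\qquad\mathcal A'=\{e_1a(\psi')^\top:\psi'\in\Psi-\vartheta\}.$$
The vector $v(2\psi)-v(2\psi')$ is orthogonal to $v(\psi+\psi')$. Hence the modes indexed by $\psi$ and $\psi'$ agree on $H_{\psi+\psi'}$. When either index is fixed, $\psi+\psi'$ runs through a translate of $\Psi$. By Lemma 2, the plants share a $\theta$-covering list.

The plant $\mathcal A'$ contains $e_1a(0)^\top=e_1e_1^\top$, so $\rho(\mathcal A'_K)\ge1$ for every $K$. For $\mathcal A$, put $s=\sin^2\psi\in[\sin^2\vartheta,1]$. The squared operator norm of $e_1a(\psi)^\top$ with respect to $\|\cdot\|_P$ is
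$$\|a(\psi)\|_{P^{-1}}^2=(1-\Delta s)^2+\frac{\Delta^2}{\kappa}s(1-s).$$
This expression is convex in $s$. At $s=\sin^2\vartheta$, it equals $C^{-4}+\kappa\tan^2\vartheta\,C^{-4}=C^{-2}$. At $s=1$, it equals $(\Delta-1)^2=(\kappa-1)^2C^{-4}\le C^{-2}$. Thus $\gamma_{\kappa,1}(\mathcal A)\le1/C$, and (3) forces $1\le\hat\gamma\le c/C$. Letting $\vartheta\uparrow\theta$ completes the proof. ∎

### C. Limits on the controller

A rule might return a good gain without being able to certify it. The next result bounds the true closed-loop performance.

**Theorem 3.** Suppose that $m=1$ and $B\ne0$.

(i) If $M\ge\pi/\theta+3$ and $\kappa\tan^2\theta\le3$, then
$$\tfrac12(\mathsf C_1-1)\le\mathsf R-1\le\mathsf C_1-1.$$

(ii) Let $n\ge3$ and $2M\theta>\pi$. For every $r>0$, there are two plants with exactly $M$ modes each and a common $\theta$-covering list, with the following properties. Each plant has a gain that brings every state to zero in two steps, under every switching signal. Every gain gives a JSR of at least $r$ on one of the two plants. Moreover,
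$$\mathsf R\ge\sqrt\kappa\,\sin\frac\pi{2M}\,\tan\Big(\theta-\frac\pi{2M}\Big).\tag{6}$$

*Proof.* (i) After a rotation and a scaling of the input, $B=e_1$. The assumption on $M$ gives $M\ge2q+1$, so Theorem 2(ii) determines $\mathsf C_1$. Use (5), where now $C\le2$, and the vectors $a_\psi$ of Lemma 3(i). With $s=(C-1)/2$, define
$$\mathcal A^0=\{\pm e_1(a_\psi-se_1)^\top:\psi\in\Psi\},\qquad\mathcal A^+=\mathcal A^0\cup\{(1+s)e_1e_1^\top\},\qquad\mathcal A^-=-\mathcal A^+.$$
Since $1+s=C-s$, both matrices $\pm(1+s)e_1e_1^\top$ are aliases of $\mathcal A^0$. Hence $\mathcal A^+$ and $\mathcal A^-$ share a $\theta$-covering list.

With $K=-se_1^\top$, the closed-loop modes of $\mathcal A^+$ have the form $e_1a^\top$, where $a$ is $e_1$, $-a_\psi$, or $a_\psi-(C-1)e_1$. In the first two cases, $\|a\|_{P^{-1}}\le1$. In the third, $a$ is a convex combination of
$$-(C-1)e_1\qquad\text{and}\qquad(\alpha-(C-1))e_1\pm\beta e_2.$$
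These vectors also have norm at most one, because $0\le C-1\le1\le2\alpha$. Thus $\gamma_{\kappa,1}(\mathcal A^+)\le1$, and the same holds for $\mathcal A^-$ by symmetry.

For an arbitrary $K$, the two added modes have closed-loop eigenvalues $Ke_1\pm(1+s)$. One of these has modulus at least $1+s$. Therefore $\mathsf R\ge1+(C-1)/2$, and we let $\vartheta\uparrow\theta$.

(ii) Now take $B=e_3$ and $\vartheta=\pi/(2M)$, and fix $0<h<\sin\vartheta\,\tan(\theta-\vartheta)$. Consider the vertices of an antiprism,
$$a_j=v_j+(-1)^jhe_3,\qquad v_j=v(2j\vartheta),\qquad j=0,\dots,2M-1.$$
Let $\mathcal A^+=\{e_3a_j^\top:j\text{ even}\}$ and $\mathcal A^-=\{e_3a_j^\top:j\text{ odd}\}$.

Fix $j$, and let $l$ run through the indices of the opposite parity. Then $(v_j-v_l)^\perp=H_{(j+l)\vartheta}$, and $(j+l)\vartheta$ runs through all odd multiples of $\vartheta$ modulo $\pi$. By Lemma 2(i), these hyperplanes meet $\mathbb S$ in a $\vartheta$-net.

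We have $a_j-a_l=v_j-v_l\pm2he_3$ and $\|v_j-v_l\|\ge2\sin\vartheta$. So the angle between $a_j-a_l$ and $v_j-v_l$ is at most
$$\eta=\arctan(h/\sin\vartheta)<\theta-\vartheta.$$
A rotation through at most $\eta$ carries $(v_j-v_l)^\perp$ onto $(a_j-a_l)^\perp$, where modes $j$ and $l$ agree. The latter hyperplanes therefore meet $\mathbb S$ in a $(\vartheta+\eta)$-net. Every mode of either plant is thus an alias of the other, and Lemma 2(ii) gives a common list.

For $\mathcal A^\pm$, the gain $\mp he_3^\top$ gives the closed-loop modes $e_3v_j^\top$. The product of any two of them is zero. With $P=\kappa I-(\kappa-1)e_3e_3^\top$, they have operator norm $\kappa^{-1/2}$, so $\gamma_{\kappa,1}(\mathcal A^\pm)\le\kappa^{-1/2}$.

For an arbitrary $K$, the modes of $\mathcal A^\pm_K$ have the eigenvalue $Ke_3\pm h$. One of the two JSRs is therefore at least $h$. This gives $\mathsf R\ge h\sqrt\kappa$, and (6) follows by letting $h$ tend to its upper limit. Multiplying both plants, and the successors in the list, by $r/h$ proves the remaining claim. ∎

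In the setting of (ii), with $M$ and $\theta$ fixed, (6) and Theorem 1 show that $\mathsf R=\Theta(\sqrt\kappa)$ as $\kappa\to\infty$. No method can remove the dependence on conditioning there. Below the threshold, in contrast, the data determine the plant.

## V. SOS Lyapunov functions

For $d\ge2$, the function $W_P$ need not be convex. For this reason, [1] replaces geometric arguments by a first-order sensitivity estimate. We show that a one-sided bound on the second derivative of $W_P$ is enough for a second-order guarantee.

### A. Stability guarantees via curvature

Define
$$\mu=\sqrt{\frac{2(d-1)}d},\qquad\Lambda=\frac{\kappa+1}2+\frac{\kappa-1}2\sqrt{1+\frac{\mu^2}\kappa},\qquad\nu=\sqrt{\Lambda-1}.\tag{7}$$
Since $\mu^2<2$, we have $\kappa\le\Lambda<\kappa+\frac12$. The number $\Lambda$ satisfies $4\kappa(\Lambda-1)(\Lambda-\kappa)=\mu^2(\kappa-1)^2$. Equivalently, $((\kappa+1)\Lambda-2\kappa)^2=(\kappa-1)^2(\Lambda^2+\mu^2)$. As $\Lambda\ge\kappa$, this gives
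$$\frac{\kappa+1}2\Lambda-\frac{\kappa-1}2\sqrt{\Lambda^2+\mu^2}=\kappa.\tag{8}$$

**Lemma 4.** Let $\kappa(P)\le\kappa$, and let $x(t)$ be a great circle of $\mathbb S$ parametrized by arc length. Then $w(t)=W_P(x(t))$ satisfies $w''\le\nu^2w$.

*Proof.* Scale $P$ so that $I\preceq P\preceq\kappa I$. By an orthogonal change of coordinates, it suffices to consider $x(t)=v(t)$ at $t=0$. Write
$$\xi(t)=v(t)^{[d]}=\sum_{j=0}^d\binom dj^{1/2}\cos^{d-j}t\,\sin^jt\ \xi_j,$$
where the $\xi_j$ are distinct coordinate vectors of the lifted space. For $d=1$, put $\xi_2=0$. Then
$$\xi(0)=\xi_0,\qquad\xi'(0)=\sqrt d\,\xi_1,\qquad\xi''(0)=d(\mu\xi_2-\xi_0).$$
Let $p_{ij}=\xi_i^\top P\xi_j$ and $V=w^{2d}=\xi^\top P\xi$. Since $V\mapsto V^{1/(2d)}$ is concave, at $t=0$ we have
$$\frac{w''}w\le\frac{V''}{2dV}=\frac{p_{11}+\mu p_{02}}{p_{00}}-1.$$
Write $P=\frac{\kappa+1}2I+\frac{\kappa-1}2U$ with $\|U\|\le1$. By (8),
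$$\Lambda p_{00}-\mu p_{02}=\xi_0^\top P(\Lambda\xi_0-\mu\xi_2)\ge\frac{\kappa+1}2\Lambda-\frac{\kappa-1}2\sqrt{\Lambda^2+\mu^2}=\kappa.\tag{9}$$
Since $p_{11}\le\kappa$, it follows that $w''/w\le\Lambda-1$. ∎

**Theorem 4.** Let $\mathcal D$ be $\theta$-covering for $\mathcal A$, and let $(\gamma,P,K)$ satisfy (2) with $\kappa(P)\le\kappa$. If $\nu\tan\theta<1$, then
$$\rho(\mathcal A_K)\le\Gamma(\theta)\,\gamma,\qquad\Gamma(\theta)=\frac{e^{-\nu\theta}}{\cos\theta-\nu\sin\theta}.$$
As $\theta\to0$ with $\kappa$ fixed, $\Gamma(\theta)=1+\frac12\Lambda\theta^2+O(\theta^3)$, uniformly in $d$.

*Proof.* We have $\Gamma(0)=1$ and $(\log\Gamma)'(t)=\Lambda\tan t/(1-\nu\tan t)$. This proves the expansion and shows that $\Gamma$ increases on $[0,\theta]$.

*Step 1.* We show that every finite $\theta$-net $Z$ and every vector $h\neq0$ satisfy
$$\max_{x\in\mathbb S}\frac{h^\top x}{W_P(x)}\le\Gamma(\theta)\max_{z\in\pm Z}\frac{h^\top z}{W_P(z)}.\tag{10}$$
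Scale $h$ so that the left side is one, and let $x$ be a maximizer. Choose $z\in\pm Z$ at an angle $t_0\le\theta$ from $x$, and a great circle with $x(0)=x$ and $x(t_0)=z$. Put
$$w(t)=\frac{W_P(x(t))}{W_P(x)},\qquad\ell(t)=\frac{h^\top x(t)}{W_P(x)}.$$
Then $w\ge\ell$ and $w(0)=\ell(0)=1$, so the two functions have the same derivative $s$ at zero. In particular, $\ell(t)=\cos t+s\sin t$.

Let $J(t)=\sinh(\nu t)/\nu$, with $J(t)=t$ if $\nu=0$. For $t\ge0$, variation of constants and Lemma 4 give
$$w(t)=\cosh\nu t+sJ(t)+\int_0^tJ(t-\tau)\big(w''(\tau)-\nu^2w(\tau)\big)\,d\tau\le\cosh\nu t+sJ(t).$$
Since $w$ is positive for all $t$, letting $t\to\infty$ shows that $s\ge-\nu$. Hence $\ell(t_0)>0$, and
$$\frac{w(t_0)}{\ell(t_0)}\le\frac{\cosh\nu t_0+sJ(t_0)}{\cos t_0+s\sin t_0}.$$
The right side is nonincreasing in $s\ge-\nu$, because $J(t_0)/\cosh\nu t_0\le t_0\le\tan t_0$. At $s=-\nu$, it equals $\Gamma(t_0)\le\Gamma(\theta)$. This proves (10).

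*Step 2.* Let $\mathcal X=\operatorname{conv}\{x:W_P(x)\le1\}$, which is the unit ball of a norm. Fix $A\in\mathcal A$, and let $Z$ be the net of states labelled by $A$. Inequality (10) compares support functions, so it gives
$$\mathcal X\subseteq\Gamma(\theta)\operatorname{conv}\{\pm z/W_P(z):z\in Z\}.$$
By (2), the matrix $A+BK$ maps each point $\pm z/W_P(z)$ into $\gamma\mathcal X$. Therefore $(A+BK)\mathcal X\subseteq\Gamma(\theta)\gamma\mathcal X$ for every mode, which bounds the JSR. ∎

Unlike [1, Theorem 2], this guarantee needs no estimate of $\max_{A\in\mathcal A}\|A+BK\|$.

**Remark 2.** Let $\delta(\theta)$ be the relative area of $\{x\in\mathbb S:|e_1^\top x|\ge\cos\theta\}$. By [1, Lemma 2], $N$ independent uniform draws of a state and one of $M$ modes give $\theta$-covering data with probability at least
$$1-\frac{M}{\delta(\theta/4)}\Big(1-\frac{\delta(\theta/2)}M\Big)^N.$$
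Theorems 1 and 4 then apply with the same probability. Fix $n$, $M$, $\kappa$ and the confidence level. An SOS inflation factor $1+\varepsilon$ is obtained, in every degree, from $O(\varepsilon^{-(n-1)/2}\log(1/\varepsilon))$ samples. The exponent is half of the one given by the first-order bound of [1].

### B. Optimality of the coefficient

**Theorem 5.** Suppose that $\operatorname{rank}B<n$, and fix $d\ge1$ and $\kappa\ge1$. If $2M\theta<\pi$, then $\mathsf C_d=1$. If $2(M-1)\theta>\pi$, then
$$\mathsf C_d=1+\tfrac12\Lambda\theta^2+O(\theta^3)\qquad\text{as }\theta\to0.$$
Here $\Lambda$ is given by (7), and the error term is uniform in $n$, $B$ and $M$.

*Proof.* If $2M\theta<\pi$, recover $\mathcal A$ by Theorem 1(iii) and solve (1). In the other case, the upper bound follows from Theorem 4 and the discussion after Definition 2. For the lower bound, choose coordinates with $e_1^\top B=0$. We construct a matrix $P$ that attains equality in (9), and then apply Lemma 3.

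In the notation of Lemma 4, put
$$\zeta=\frac{\Lambda\xi_0-\mu\xi_2}{\sqrt{\Lambda^2+\mu^2}},\qquad b=\frac{\xi_0+\zeta}{\|\xi_0+\zeta\|},\qquad P=\kappa I-(\kappa-1)bb^\top.$$
This corresponds to the reflection $U=I-2bb^\top$, for which $U\xi_0=-\zeta$. Hence $I\preceq P\preceq\kappa I$, equality holds in (9), $p_{11}=\kappa$ and $p_{02}\ge0$. The only off-diagonal entries that can be nonzero are $p_{02}=p_{20}$. Therefore
$$W_P(e_1+te_2)^{2d}=\sum_{j=0}^d\binom djp_{jj}t^{2j}+d\mu p_{02}t^2.$$
This is an even polynomial with positive coefficients in all even degrees up to $2d$. Its coefficient of $t^2$ is $d(\kappa+\mu p_{02})=d\Lambda p_{00}$.

Let $f(t)=W_P(e_1+te_2)/W_P(e_1)$. This function is smooth and even, depends only on $d$ and $\kappa$, and satisfies
$$f(t)=1+\tfrac12\Lambda t^2+O(t^4).$$
Also, $f(t)>1$ for $t>0$, and $f(t)/t$ has a positive limit at infinity. Choose $t_1>0$ with $f''>0$ on $[0,t_1]$, and let
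$$\beta_0=\inf_{t\ge t_1}\frac{f(t)-1}t>0.$$

Let $\alpha+\beta t$ be the tangent line of $f$ at $t=\tan\vartheta$. For all sufficiently small $\vartheta$, we have $\tan\vartheta<t_1$, $0<\alpha\le1$ and $0<\beta\le\beta_0$. The line lies below $f$ on $[0,t_1]$ by convexity. It lies below $f$ on $[t_1,\infty)$ because $\alpha+\beta t\le1+\beta_0t$. By evenness, homogeneity and continuity, (4) holds on $\operatorname{span}\{e_1,e_2\}$.

Finally,
$$W_P(x)^{2d}=\kappa\|x\|^{2d}-(\kappa-1)(b^\top x^{[d]})^2,$$
and $b^\top x^{[d]}$ depends only on the first two coordinates of $x$. Projecting $x$ onto $\operatorname{span}\{e_1,e_2\}$ thus cannot increase $W_P$, so (4) holds everywhere. Lemma 3(ii) gives $\mathsf C_d\ge\alpha+\beta\tan\vartheta=f(\tan\vartheta)$. Letting $\vartheta\uparrow\theta$ yields
$$\mathsf C_d\ge f(\tan\theta)=1+\tfrac12\Lambda\theta^2+O(\theta^4).\qquad∎$$

## VI. Examples

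### A. Aliasing on a regular grid

Take $n=2$, $\kappa=1$ and $\vartheta=\pi/(2q)$ in the proof of Theorem 2(iii), so that $a(\psi)=\cos\psi\,v(\psi)$. Modulo $\pi$, the plant $\mathcal A$ uses the odd multiples of $\vartheta$, and $\mathcal A'$ uses the even ones.

Test every mode at the $q$ equally spaced states $v(\phi)$, $\phi\in\Psi$. At each state, the bijection $\psi\mapsto\phi-\psi$ matches the modes of the two plants that have the same successor. Drawing grid points and modes independently and uniformly therefore gives the same data distribution for both plants, at every sample size. Nevertheless, every mode of $\mathcal A$ has norm at most $\cos\vartheta$, while $\rho(\mathcal A')=1$.

### B. Two deadbeat plants without a common stabilizing gain

Let $n=3$, $M=2$ and $B=e_3$. In both plants, the first two rows of each mode are zero. The third rows are
$$(\pm20,\ 0,\ 2)\ \text{ for }\mathcal A^+,\qquad(0,\ \pm20,\ -2)\ \text{ for }\mathcal A^-.$$
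These are the plants of Theorem 3(ii) with $h=0.1$, scaled by $20$. They share a $54^\circ$-covering list, since $45^\circ+\arctan(0.1\sqrt2)<54^\circ$. The gains $(0,0,-2)$ and $(0,0,2)$ are deadbeat for $\mathcal A^+$ and $\mathcal A^-$, respectively. Every gain leaves an eigenvalue of modulus at least $2$ in one of the plants. Any covering with $\theta<45^\circ$ would identify the plant exactly.

### C. Size of the SOS improvement

For $d=2$, $\kappa=100$ and $\theta=0.01$, the factor in [1, Theorem 2] exceeds $1.095$, even after its term involving $\max_A\|A+BK\|$ is dropped. Theorem 4 gives a factor below $1.0055$.

## VII. Conclusions

For an input matrix of rank less than $n$, the covering hypothesis of [1] has a threshold at $\theta=\pi/(2M)$. Below it, the data determine the plant. When $2(M-1)\theta>\pi$, the quadratic guarantee can be improved to the factor $\sqrt{1+\kappa\tan^2\theta}$, and no method can improve it further. In the same regime, the SOS guarantee can be improved to second order, with the optimal coefficient (7).

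We have not treated the equality $2M\theta=\pi$. For $\kappa>2$, we have only bounded $\mathsf C_1$ at the single value $M=\lfloor\pi/(2\theta)\rfloor+1$, and the exact value of $\mathsf R$ above the threshold remains open. Our indistinguishable data lie on finitely many hyperplanes, so the lower bounds do not exclude better guarantees that use properties of uniform sampling beyond covering.
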